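# Approximate Hall Conditions and the Cube-Root Threshold for Matroid Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Hall's inequalities allow a timetable to be computed before any room is assigned, but there may be exponentially many of them. We ask how many are needed for $n$ courses if the remaining ones may be violated by a factor $\alpha\ge 2$. We prove that $n^{O(1)}\alpha^{O(n/\alpha^3)}$ inequalities suffice, for the partial transversal polytope and indeed for every matroid polytope. For $\alpha$ up to a small constant times $n^{1/3}$, the exponent is optimal up to a constant factor for matroids, and up to a factor $O(\log\alpha)$ for partial transversal polytopes. Thus polynomially many inequalities approximate matroid polytopes within $\Theta(n^{1/3})$ in the worst case. For the partial transversal polytope, $2n$ inequalities computable in polynomial time give the factor $6n^{1/3}$. With auxiliary variables, the factor $O(n^{1/3})$ extends to all polymatroids. Hence every monotone submodular function has an $O(n^{1/3})$-approximate sketch consisting of polynomially many numbers, which matches a lower bound of Balcan and Harvey up to a logarithmic factor. The results for general matroids and polymatroids are existence statements.

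**Keywords:** partial transversal polytope; matroid polytope; polyhedral approximation; submodular function

## 1 Introduction

Courses that meet in the same period compete for rooms. By Hall's Theorem, they can all be accommodated exactly when every set of them has at least as many eligible rooms as members. Lach and Lübbecke [8] use this to remove the rooms from an integer program for university course timetabling. They characterize the Hall inequalities that define facets of the *partial transversal polytope*, add all of these to the program in advance, and assign rooms afterwards.

This approach depends on the list of inequalities being short. It is short on their instances, but in general it has exponential length. One would therefore like to know how much of Hall's Theorem a short list can retain. Since partial transversals form a matroid, this is a special case of a basic polyhedral question: how well can few inequalities approximate a matroid polytope?

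### 1.1 Our Contribution

We determine the trade-off between the number of inequalities in the original variables and the approximation factor $\alpha\geq 2$.

For the partial transversal polytope on $n$ courses, we construct in polynomial time $2n$ Hall inequalities that imply all others up to the factor $6n^{1/3}$. Longer lists give better factors (Theorem 2). Conversely, if $n\ge100\alpha^3$, some instances need $2^{\Omega(n/\alpha^3)}/n$ inequalities, whatever their coefficients (Theorem 3).

Our main result is that the exponent $n/\alpha^3$ governs all matroids. It always suffices to keep $n^{O(1)}\alpha^{O(n/\alpha^3)}$ rank inequalities (Theorem 4). If $n\ge 40000\alpha^3$, some matroids need $\alpha^{\Omega(n/\alpha^3)}/n^2$ inequalities (Theorem 8).

Finally, every polymatroid is approximated within $14n^{1/3}$ by a linear program of polynomial size with auxiliary variables (Theorem 10). This determines the best factor for sketching monotone submodular functions up to a logarithmic factor (Corollary 11). Theorems 4 and 10 do not come with efficient constructions.

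### 1.2 Related Work

The decomposition of [8] was developed further in [9] and carried over to high school timetabling in [13]. Some matroid polytopes need exponentially many inequalities for an exact description, even with auxiliary variables [11].

The best earlier approximation bounds known to us come from convex geometry. Barvinok's theorem on symmetric convex bodies [5] gives $\alpha^{O(n/\alpha^2)}$ inequalities for $2\le\alpha\le\sqrt n$, and hence polynomial size at the factor $O(\sqrt n)$. Goemans, Harvey, Iwata and Mirrokni [6] use ellipsoids to approximate monotone submodular functions within $\sqrt n$, up to a logarithmic factor. They also show that polynomially many value queries cannot achieve essentially more.

If only the size of the description is restricted, Balcan and Harvey [3] prove a lower bound of $\Omega(n^{1/3}/\log n)$, already for matroid rank functions. Badanidiyuru et al. [2] show that the exponent $1/2$ is correct for the larger class of subadditive functions. These papers leave a gap between the exponents $1/3$ and $1/2$ for submodular functions.

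We use balanced assignments, familiar from semi-matchings [7], a standard inequality for submodular functions [10], and the matroid construction of [3]. The reweighting in Lemma 6 is in the spirit of correlation rounding [4] and of passing to a spread subfamily [1].

## 2 Relaxations and Decomposition

Let $f$ be the rank function of a matroid on a set $\mathcal C$ of $n\ge2$ elements, and let $\operatorname{cl}$ be its closure operator. We assume that there are no loops, as their variables can be deleted. With $x(U)=\sum_{e\in U}x_e$, the matroid polytope is [12]

$$P=\{x\in[0,1]^{\mathcal C} : x(U)\le f(U)\ \text{ for all } U\subseteq\mathcal C\}.$$

We call $x(U)\le f(U)$ a *rank inequality*. We write $x_A$ for the restriction of $x$ to $A$, and $\|\cdot\|$ for the Euclidean norm.

**Definition ($\alpha$-relaxation)** A polytope $Q=\{x\in[0,1]^{\mathcal C}: Ax\le b\}$ is an *$\alpha$-relaxation* if $P\subseteq Q\subseteq\alpha P$. Its *size* is the number of rows of $A$.

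In timetabling, $\mathcal C$ is a set of courses, $\mathcal R$ is a set of $m$ rooms, and $\Gamma(U)$ is the set of rooms eligible for some course in $U$. The rank of $F$ is the largest number of its courses that can be matched to rooms:

$$f(F)=\min_{U\subseteq F}\big(|\Gamma(U)|+|F\setminus U|\big).$$

Here $P$ is the partial transversal polytope. Each rank inequality follows from $x\le1$ and a single *Hall inequality* $x(U)\le|\Gamma(U)|$.

Suppose that the first-stage program of [8] uses an $\alpha$-relaxation in each period, with $\alpha$ an integer. Then no feasible timetable is lost. By Hall's Theorem, applied to $\alpha$ copies of each room, every solution has a room assignment with at most $\alpha$ courses per room and period. In particular, a $1/\alpha$ fraction of the courses in each period can be given rooms of their own.

## 3 The Partial Transversal Polytope

### 3.1 Generating a Short List

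Let $A\subseteq\mathcal C$. An assignment of $A$ to eligible rooms is *balanced* if no course can move to an eligible room whose load is smaller by at least two. Such a move decreases the sum of squared loads, so a balanced assignment is reached after $O(n^2)$ moves.

Fix one. For real $\lambda>0$, let $A_\lambda$ consist of the courses assigned to rooms of load at least $\lambda+1$. Every room in $\Gamma(A_\lambda)$ has load at least $\lambda$, so

$$|\Gamma(A_\lambda)|\le |A|/\lambda. \tag{1}$$

The nonempty sets $A_\lambda$ form a chain with at most $|A|$ members. Let $H(A)$ be the list of their Hall inequalities.

**Lemma 1 (One chain)** *If $x\in[0,1]^{\mathcal C}$ satisfies $H(A)$ and $|\Gamma(U)|=k\ge1$, then $x(U\cap A)\le3\sqrt{k|A|}$.*

**Proof:** If $|A|\le k$, use $x(A)\le|A|$. Otherwise let $\lambda=\sqrt{|A|/k}\ge1$. By (1), $x(A_\lambda)\le|A|/\lambda$. The other courses of $U\cap A$ occupy at most $k$ rooms, each of load less than $\lambda+1\le2\lambda$. Hence $x(U\cap A)\le|A|/\lambda+2\lambda k=3\sqrt{k|A|}$. □

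One chain thus gives the factor $3\sqrt n$. A second chain inside each room improves the exponent.

**Theorem 2 (Approximate Hall conditions)** *For every integer $1\le t\le n$, the partial transversal polytope has a $10(n/t)^{1/3}$-relaxation consisting of at most $(n+1)(m+1)^t$ Hall inequalities. It can be computed in time polynomial in this bound. For $t=1$, at most $2n$ inequalities give the factor $6n^{1/3}$.*

**Proof:** Let $B_r$ be the set of courses in room $r$ under the balanced assignment of $\mathcal C$. Our list contains

- $H(\mathcal C)$;
- $H(\bigcup_{r\in S}B_r)$ for all $S\subseteq\mathcal R$ with $1\le|S|\le t$;
- the Hall inequality of $\{c:\Gamma(\{c\})\subseteq S\}$ for all $S$ with $1\le|S|<t$.

This gives the stated size and running time. For $t=1$ the size is at most $n+\sum_r|B_r|=2n$.

Let $x\in[0,1]^{\mathcal C}$ satisfy the list, and let $U\ne\emptyset$. Put $k=|\Gamma(U)|$, $a=(n/t)^{1/3}$ and $\lambda=n/(ak)$. If $k<t$, then $x(U)\le k$. If $\lambda<1$, then $x(U)\le n<ak$.

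Otherwise, (1) gives $x(\mathcal C_\lambda)\le ak$. The rest of $U$ lies in at most $k$ sets $B_r$, each of size at most $2\lambda$. Combine these sets into at most $\lceil k/t\rceil$ unions of at most $t$ sets. By Lemma 1, each union contributes at most $3\sqrt{2\lambda tk}=3\sqrt2\,at$. Therefore

$$x(U)\le ak+3\sqrt2\,at\lceil k/t\rceil\le10ak .$$

For $t=1$ the middle expression is at most $6ak$. □

### 3.2 A Lower Bound

Private rooms together with a common pool already force a long list.

**Theorem 3 (Number of inequalities)** *Let $\alpha\ge2$ and $t=\lfloor n/(100\alpha^3)\rfloor\ge1$. There is a partial transversal polytope on $n$ courses whose $\alpha$-relaxations all have size at least $2^t/n$.*

**Proof:** Let $g=\lfloor2\alpha\rfloor+1$ and $k=gt$. Take $k$ blocks, each consisting of $6g$ groups of $g$ courses. Each group has one private room, and $k$ further rooms are eligible for all courses. If $F$ meets exactly the groups in a set $Z$, then

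$$f(F)=\min\{|F|,\ k+|Z|\}.$$

There are $6g^3t\le n$ courses. We may pad with courses that have rooms of their own, since setting their variables to zero turns a relaxation of the padded instance into one of this instance.

Choose one group from each block, uniformly and independently. Let $Y$ be the set of chosen groups, and let $x$ be the incidence vector of their union. This union has $gk>2\alpha k$ courses and rank at most $2k$, so $x\notin\alpha P$.

If $x$ violates the rank inequality of a fixed set $F$, then

$$|Y\cap Z|>\theta:=t+|Z|/g.$$

The mean of $|Y\cap Z|$ is $|Z|/(6g)\le\theta/6$. By the tail bound (8) in the appendix, a violation has probability at most $(e/6)^\theta\le2^{-t}$. By Lemma 12, any valid inequality is violated with probability at most $n2^{-t}$. An $\alpha$-relaxation must exclude every possible $x$, which proves the claim. □

## 4 Arbitrary Matroids

### 4.1 The Upper Bound

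**Theorem 4 (Approximating matroid polytopes)** *There is an absolute constant $C$ such that, for every matroid on $n\ge2$ elements and every $\alpha\ge2$, at most $n^C\alpha^{Cn/\alpha^3}$ rank inequalities define an $\alpha$-relaxation.*

A general matroid has no rooms by which to group its elements. We work instead with the points that have to be cut off. If random pairs of them overlap heavily, the support of one point gives an inequality that cuts off many others. If they do not, a few random supports span much of the weight of a typical point, and their closure gives such an inequality.

For the next three lemmas, fix integers $\alpha\ge500$ and $k\ge t$, where

$$t=\lceil10^8n/\alpha^3\rceil,\qquad s=\alpha k,\qquad L=k/t\ge1,\qquad\beta=\alpha^4 .$$

**Lemma 5 (Cutting off many points)** *Let $X$ be a finite nonempty set of vectors $x\in[0,1]^{\mathcal C}$ with $x(\mathcal C)=s$ and $f(\operatorname{supp}x)\le k$. Some rank inequality is violated by at least $\alpha^{-13t}|X|$ members of $X$.*

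We prepare the proof in two steps. The first finds a distribution whose mean changes little under further reweighting.

**Lemma 6 (Reweighting)** *Suppose that $X$ is a counterexample to Lemma 5. Then there is a probability distribution $\nu$ on $X$, with mean $p$, such that:*

*(i) $p(F)\le f(F)+k$ for all $F\subseteq\mathcal C$, and $\|p\|^2\le2k$.*

*(ii) Let $1\le\ell\le t$, and let $g:X\to[0,1]$ satisfy $\mathbb E_\nu g\ge\beta^{-\ell}$. Then $p^g=\mathbb E_\nu[g(x)x]/\mathbb E_\nu g$ satisfies*

$$\|p^g_A\|^2\le2\|p_A\|^2+4\ell L\qquad\text{for all }A\subseteq\mathcal C. \tag{2}$$

**Proof:** For $w:X\to[0,1]$, let $\mu(w)$ be its average over $X$. Call $w$ *admissible* if $\mu(w)\ge\beta^{-3t}$. Let $p(w)$ be the mean of the distribution proportional to $w$.

For admissible $w$, this distribution violates any given rank inequality with probability at most $\alpha^{-13t}\beta^{3t}\le1/\alpha$. Its mean $p$ therefore satisfies $p(F)\le f(F)+s/\alpha=f(F)+k$. Consequently

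$$\|p\|^2=\mathbb E\langle p,x\rangle\le\mathbb E\,p(\operatorname{supp}x)\le2k.$$

So (i) holds for every admissible $w$.

By compactness, some admissible $w$ maximizes

$$\Psi(w)=\|p(w)\|^2+L\log_\beta\mu(w).$$

Let $\nu$ be its distribution. Since $\Psi(w)\ge\Psi(1)\ge0$, part (i) gives $\mu(w)\ge\beta^{-2t}$.

Take $g$ as in (ii), and put $u=\mathbb E_\nu g$ and $\Delta=p^g-p$. The product $wg$ is admissible, and $\Psi(wg)\le\Psi(w)$ gives

$$2\langle p,\Delta\rangle+\|\Delta\|^2\le\ell L.$$

For small $\eta>0$, the function $w(1-\eta g)$ is admissible as well. Its average is $(1-\eta u)\mu(w)$, and its distribution has mean $p-\eta u\Delta/(1-\eta u)$. The right derivative of $\Psi$ at $\eta=0$ is nonpositive, so

$$-2\langle p,\Delta\rangle\le L/\ln\beta\le L.$$

Adding the two inequalities yields $\|\Delta\|^2\le2\ell L$. Now (2) follows from $\|p_A+\Delta_A\|^2\le2\|p_A\|^2+2\|\Delta\|^2$. □

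The second step measures what is gained by adding a random support to a flat.

**Lemma 7 (Progress)** *Let $\nu$ and $p$ be as in Lemma 6. Let $F$ be a flat with $\Phi:=\|p_{\mathcal C\setminus F}\|^2\ge s^2/(4n)$. Draw $x,x'$ independently from $\nu$, with supports $U,U'$, and put $F'=\operatorname{cl}(F\cup U')$. Then*

$$G:=L\big(f(U\cap F')-f(U\cap F)\big)+\|p_{F'\setminus F}\|^2$$

*satisfies $\mathbb E\,G\ge10^{-6}\Phi$.*

**Proof:** Put $R=\mathcal C\setminus F$. From $k\ge t$ and Lemma 6(i) we obtain

$$s/\alpha^2\le\Phi\le2tL. \tag{3}$$

For a sequence $J=(e_1,\dots,e_j)\in R^j$, with repetitions allowed, let $x^J=\prod_i x_{e_i}$ and $u_J=\mathbb E\,x^J$. Sequences with $u_J=0$ contribute nothing below and are ignored. Let $p^J$ be the mean of $\nu$ reweighted by $g(x)=x^J$. Appending $e$ to $J$ gives $u_{Je}=u_Jp^J_e\le u_J$. For $A\subseteq R$ we thus have

$$\sum_{e\in A}u_{Je}^2=u_J^2\,\|p^J_A\|^2,\qquad\text{and also}\qquad\sum_{J\in R^j}u_J\le s^j. \tag{4}$$

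Consider the overlap $W=\sum_{e\in R}x_ex'_e$. It satisfies

$$\mathbb EW=\Phi,\qquad \mathbb EW^2=\sum_{e\in R}p_e^2\|p^e_R\|^2 .$$

If $p_e\ge1/\beta$, then $\|p^e_R\|^2\le2\Phi+4L$ by (2). Since always $\|p^e\|^2\le s$, the remaining terms sum to at most $s^2/\beta\le\Phi^2$. Hence $\mathbb EW^2\le\Phi(3\Phi+4L)$, and the Paley–Zygmund inequality (9) gives

$$\Pr(W\ge\Phi/2)\ge\frac{\Phi}{12\Phi+16L}. \tag{5}$$

Set $\varepsilon=1/1200$.

**Case I: $\Phi<9600L$.** If $W>0$, then $U\cap U'$ contains an element outside the flat $F$, so $G\ge L$. By (5), $\mathbb EG\ge\Phi/(12\cdot9600+16)\ge10^{-6}\Phi$.

**Case II: $\Phi\ge9600L$.** Let $\ell=\lfloor\varepsilon\Phi/L\rfloor$. Then $8\le\ell\le t$ by (3), and the probability in (5) is at least $1/13$.

Whenever $W\ge\Phi/2$, draw a sequence $J=(e_1,\dots,e_\ell)$ of independent elements of $R$, choosing $e$ with probability $x_ex'_e/W$. Overall, a given $J$ is drawn with probability at most

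$$(2/\Phi)^\ell u_J^2. \tag{6}$$

Put $A_i=\operatorname{cl}(F\cup\{e_1,\dots,e_i\})\setminus F$. Call position $i$ *stale* if $e_i\in A_{i-1}$. Call $J$ *bad* if at least $\ell/2$ positions are stale and $\|p_{A_\ell}\|^2\le\varepsilon\Phi$. We show that bad sequences are rare.

By (3), (4) and (6), the sequences with $u_J<\beta^{-\ell}$ have total probability at most $(2s/(\beta\Phi))^\ell\le2^{-\ell}$.

Now fix a set of stale positions, and consider the bad sequences that have exactly these stale positions and satisfy $u_J\ge\beta^{-\ell}$. Let $S_i$ be the sum of $u_K^2$ over their distinct prefixes $K$ of length $i$, so that $S_0\le1$. Each such prefix satisfies $u_K\ge\beta^{-\ell}$ and $\|p_{A_i}\|^2\le\varepsilon\Phi$. Apply (2) and (4), with $A=A_{i-1}$ at stale positions and $A=R$ elsewhere. As $\ell L\le\varepsilon\Phi$, this gives

$$S_i\le\begin{cases}6\varepsilon\Phi\,S_{i-1}&\text{if $i$ is stale,}\\ 3\Phi\,S_{i-1}&\text{otherwise.}\end{cases}$$

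Thus $S_\ell\le(3\Phi)^\ell(2\varepsilon)^{\ell/2}$. There are at most $2^\ell$ choices for the set of stale positions. By (6), all bad sequences with $u_J\ge\beta^{-\ell}$ together have probability at most $(12\sqrt{2\varepsilon})^\ell\le2^{-\ell}$.

So with probability at least $1/13-2^{1-\ell}\ge1/15$, a sequence is drawn and is not bad. Its elements lie in $U\cap U'$. Each position that is not stale contributes at least one to $f(U\cap F')-f(U\cap F)$, and $A_\ell\subseteq F'\setminus F$. On this event,

$$G\ge\min\{L\ell/2,\ \varepsilon\Phi\}\ge\varepsilon\Phi/4.$$

Hence $\mathbb EG\ge\varepsilon\Phi/60\ge10^{-6}\Phi$. □

**Proof of Lemma 5:** Suppose that $X$ is a counterexample, and take $\nu$ from Lemma 6. Let $j=\lfloor\alpha/4\rfloor\ge\alpha/8$. Draw $j+1$ independent points from $\nu$, with supports $U,U_1,\dots,U_j$. Put $F_i=\operatorname{cl}(U_1\cup\dots\cup U_i)$.

For $0\le i\le j$ we have $f(F_i)\le s/4$. Lemma 6(i) gives $p(F_i)\le s/4+k\le s/2$. Since $p(\mathcal C)=s$, the Cauchy–Schwarz inequality yields $\|p_{\mathcal C\setminus F_i}\|^2\ge s^2/(4n)$.

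Conditionally on $U_1,\dots,U_{i-1}$, Lemma 7 therefore applies to $F_{i-1}$, $U$ and $U_i$. The resulting $j$ quantities $G$ telescope to at most

$$Lf(U)+\|p\|^2\le Lk+2k\le3k^2/t.$$

Taking expectations,

$$\frac{3k^2}{t}\ge\frac\alpha8\cdot10^{-6}\cdot\frac{\alpha^2k^2}{4n}.$$

This says $t\le96\cdot10^6\,n/\alpha^3$, contrary to the definition of $t$. □

**Proof of Theorem 4:** For bounded $\alpha$ we may take all $2^n$ rank inequalities, and for $\alpha\ge n$ none is needed. After adjusting $C$, it therefore suffices to construct an $(\alpha+1)$-relaxation for integers $500\le\alpha<n$.

First include all flats of rank less than $t$. Each is spanned by at most $y=10^8n/\alpha^3\le n$ elements. Their number is at most $(en/y)^y=\alpha^{O(n/\alpha^3)}$.

For $t\le k\le n$, let $X_k$ be the set of vectors $x\in\{0,1/n,\dots,1\}^{\mathcal C}$ with $x(\mathcal C)=\alpha k$ and $f(\operatorname{supp}x)\le k$. Apply Lemma 5 repeatedly to the members of $X_k$ not yet cut off. Since $|X_k|\le(n+1)^n$, at most $\alpha^{13t}n\ln(n+1)+1$ inequalities cut off all of $X_k$. Include these for every $k$. Since $t\le y+1$ and $\alpha<n$, the total size is as claimed.

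Let $Q\supseteq P$ be the resulting polytope. Suppose that $x\in Q$ and $x(U)>(\alpha+1)k$, where $k=f(U)$. Then $k\ge t$, since otherwise $\operatorname{cl}(U)$ is on our list. Set $x$ to zero outside $U$, and round its other entries down to multiples of $1/n$. This decreases $x(U)$ by less than one. Decreasing entries further gives a point of $X_k$. That point is still in $Q$, a contradiction. □

Replacing each listed set by the inseparable components of its closure multiplies the size by at most $n$. By Edmonds' characterization [12, Thm. 44.4], the relaxation may thus be taken to consist of facets of $P$.

### 4.2 A Matching Lower Bound

To gain the missing factor $\log\alpha$ in the exponent, we keep the pool from Theorem 3. We replace the private rooms by a matroid of the type introduced by Balcan and Harvey [3].

**Theorem 8 (Optimality)** *Let $\alpha\ge2$ and $t=\lfloor n/(40000\alpha^3)\rfloor\ge1$. There is a matroid on $n$ elements whose $\alpha$-relaxations all have size at least $\alpha^{t/2}/n^2$.*

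**Proof:** Let $\gamma=\lfloor\sqrt{2\alpha}\rfloor+1$, so that $\gamma\ge3$ and $2\alpha<\gamma^2\le4.5\alpha$. Put

$$k=\gamma t,\qquad a=\gamma k,\qquad\tau=2\gamma^2,\qquad M=\gamma^t\le2^k.$$

Let $V$ consist of $a$ blocks of $400\gamma^3$ elements. Then $\gamma|V|=400\gamma^6t\le n$. Choose sets $A_1,\dots,A_M$ by picking, independently for each set, one uniform element from every block. Write $A(J)=\bigcup_{i\in J}A_i$. We claim that with positive probability both of the following hold.

(a) $a|J|-|A(J)|\le k|J|/2$ whenever $|J|\le2\tau$.

(b) For every $Z\subseteq V$, fewer than $n$ indices $i$ satisfy $|A_i\cap Z|>t+|Z|/(3\gamma^2)$.

For (a), fix $J$ with $|J|=j\ge1$ and expose its $aj$ choices in turn. Each repeats an earlier element with conditional probability at most $2\tau/(400\gamma^3)=1/(100\gamma)$. The number of repetitions is therefore dominated by a binomial variable of mean $kj/100$. By (8), it exceeds $kj/2$ with probability at most $(e/50)^{kj/2}\le4^{-kj}$. So (a) fails with probability at most $\sum_{j\ge1}M^j4^{-kj}\le1/7$.

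For (b), the mean of $|A_i\cap Z|$ is $|Z|/(400\gamma^3)$. By (8), each index exceeds the threshold with probability at most $(3e/(400\gamma))^t\le1/M$. Applying (8) again and summing over $Z$, we see that (b) fails with probability at most $2^n(e/n)^n<1/2$. This proves the claim.

Fix sets satisfying (a) and (b). Lemma 13 provides a matroid on $V$ whose rank function $f_0$ satisfies $f_0(A_i)\le k$ and

$$f_0(Z)<\gamma^2k\quad\Longrightarrow\quad|Z|\le3\gamma f_0(Z).$$

Replace each element by $\gamma$ parallel copies, and take the matroid union with the uniform matroid of rank $k$. If $Z\subseteq V$ is the set of elements with a copy in $F$, the new rank is

$$f(F)=\min\{|F|,\ k+f_0(Z)\}.$$

As before, we may pad with free elements to reach $n$.

Let $x^i$ be the incidence vector of all copies of the elements of $A_i$. Its support has size $\gamma^2k$ and rank at most $2k$, so $x^i\notin\alpha P$.

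If $x^i(F)>f(F)$, then $\gamma|A_i\cap Z|>k+f_0(Z)$. The left side is at most $\gamma^2k$. Hence $f_0(Z)<\gamma^2k$, and so $|A_i\cap Z|>t+|Z|/(3\gamma^2)$. By (b), a rank inequality cuts off $x^i$ for fewer than $n$ indices. By Lemma 12, any valid inequality does so for fewer than $n^2$ indices. At least $M/n^2\ge\alpha^{t/2}/n^2$ inequalities are needed. □

The proofs of Theorems 3 and 8 use only 0/1 points. Both bounds therefore persist if the factor $\alpha$ is required only for integer solutions.

## 5 Consequences

**Corollary 9 (The cube-root threshold)** *Fix a sufficiently large constant $K$. The best factor that relaxations of size $n^K$ can guarantee for all matroids on $n$ elements is $\Theta(n^{1/3})$. For partial transversal polytopes it lies between $\Omega((n/\log n)^{1/3})$ and $6n^{1/3}$. The implied constants may depend on $K$.*

**Proof:** The upper bounds are Theorem 4 with $\alpha=n^{1/3}$, and Theorem 2. For the lower bounds, take $\alpha=cn^{1/3}$ in Theorem 8 and $\alpha=c(n/\log n)^{1/3}$ in Theorem 3, with $c=c(K)>0$ small. □

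The sampling argument also applies beyond matroids. From now on let $f:2^{\mathcal C}\to\mathbb R$ be nondecreasing and submodular, with $f(\emptyset)=0$. Its polymatroid is

$$P_f=\{x\ge0:x(U)\le f(U)\text{ for all }U\subseteq\mathcal C\}.$$

Here the original variables do not suffice. Merge each group in Theorem 3 into one element, and put $f(Z)=k+|Z|$ for $Z\ne\emptyset$. There are now only $6g^2t$ elements. The same proof, applied to $g$ times the incidence vector of $Y$, gives a lower bound of $2^{\Omega(n/\alpha^2)}/n$ inequalities.

We therefore use stronger constraints. With $f(e\mid F)=f(F\cup\{e\})-f(F)$, consider

$$\sum_{e\in\mathcal C}\max\{0,\ x_e-f(e\mid F)\}\le f(F). \tag{7}$$

This is valid for $P_f$, because $f(S)\le f(F)+\sum_{e\in S}f(e\mid F)$ for all $S$ [10]. It implies $x(F)\le f(F)$. It can be written with $n$ auxiliary variables and $2n+1$ linear inequalities.

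**Theorem 10 (Approximating polymatroids)** *There is a family of $O(n^3)$ sets $F$ such that the nonnegative solutions of their constraints (7) form a polytope $Q$ with $P_f\subseteq Q\subseteq14n^{1/3}P_f$.*

**Proof:** Let $a=2\lceil2n^{1/3}\rceil$ and $\delta=a^{-2}$. For $\kappa>0$, let $X_\kappa$ consist of the vectors $x\in\kappa\{0,1/n,\dots,1\}^{\mathcal C}$ with $x(\mathcal C)=a\kappa$ and $f(\operatorname{supp}x)\le\kappa$. We claim that for every nonempty $X\subseteq X_\kappa$, some constraint (7) is violated by at least $\delta|X|$ members.

Suppose not, and scale so that $\kappa=1$. Define $y^F(x)_e=\min\{x_e,f(e\mid F)\}$. For $x\in X$, constraint (7) says that the entries of $y^F(x)$ sum to at least $a-f(F)$. So for uniform $x\in X$ and any $F$ with $f(F)\le a/2$,

$$\|\mathbb E\,y^F(x)\|^2\ge\frac{(1-\delta)^2a^2}{4n}\ge\frac{a^2}{5n}.$$

Draw $x,x^1,\dots,x^{a/2}$ independently and uniformly from $X$, with supports $U,U_1,\dots,U_{a/2}$. Put $F_i=U_1\cup\dots\cup U_i$, so that $f(F_i)\le i\le a/2$. The increments $g_i=f(U\cap F_i)-f(U\cap F_{i-1})$ are nonnegative and sum to at most one.

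For $e\in U\cap U_i$, submodularity and monotonicity give $f(e\mid F_{i-1})\le g_i$. Hence

$$\big\langle y^{F_{i-1}}(x),\,y^{F_{i-1}}(x^i)\big\rangle\le x(U_i)\,g_i .$$

Given $F_{i-1}$, the two vectors on the left are independent and identically distributed. The left side therefore has expectation at least $a^2/(5n)$. On the right, $x(U_i)\le1$ unless $x$ violates (7) for $F=U_i$. The right side therefore has expectation at most $\mathbb Eg_i+\delta a$. Summing over $i$ gives

$$\frac{a^3}{10n}\le1+\frac{\delta a^2}{2}=\frac32,$$

contrary to $a^3\ge64n$. This proves the claim.

Repeated use of the claim cuts off all of $X_\kappa$ with $O(a^2n\log n)$ constraints. Do this for every $\kappa$ obtained by rounding a positive value $f(U)$ up to an integer power of two. There are $O(n\log n)$ such $\kappa$, since $f(\{e\})\le f(U)\le nf(\{e\})$ for some $e\in U$. Also include $F=\emptyset$, which gives $x_e\le f(\{e\})$. Altogether we use $O(n^{8/3}\log^2n)=O(n^3)$ sets.

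Suppose that $x\in Q$ and $x(U)>2(a+1)f(U)$. Then $f(U)>0$. Choose $\kappa$ as above, with $f(U)\le\kappa<2f(U)$. We have $x_e\le\kappa$ on $U$ and $x(U)>(a+1)\kappa$. Decreasing entries as in the proof of Theorem 4 gives a point of $Q\cap X_\kappa$, a contradiction. Finally, $2(a+1)\le14n^{1/3}$. □

**Corollary 11 (Sketching submodular functions)** *For every nondecreasing submodular $f$ with $f(\emptyset)=0$, there is a function $\hat f$, specified by $O(n^4)$ numbers, such that*

$$f(U)\le\hat f(U)\le14n^{1/3}f(U)\qquad\text{for all }U\subseteq\mathcal C.$$

*If the values of $f$ are integers with polynomially many bits, then $\hat f$ has a description with polynomially many bits, from which it can be evaluated in polynomial time.*

**Proof:** Let $\hat f(U)=\max\{x(U):x\in Q\}$, with $Q$ from Theorem 10. The same maximum over $P_f$ equals $f(U)$ [12]. The linear program for $\hat f(U)$ is specified by the numbers $f(F)$ and $f(e\mid F)$ for the chosen sets $F$. □

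By [3], descriptions with polynomially many bits cannot achieve a factor $o(n^{1/3}/\log n)$. The exponent $1/3$ is thus optimal.

## 6 Discussion

Our bounds concern the worst case, and we report no computational experiments. They show that the short facet lists observed in [8] depend on the structure of the instances. With private rooms and a common pool, no list of polynomial length guarantees even a constant factor.

Theorem 2 is constructive because the bipartite graph is given. By the query lower bound of [6], the factor $O(n^{1/3})$ in Theorems 4 and 10 cannot be reached with polynomially many calls to a value oracle. We do not know whether it can be reached efficiently for a matroid given by a matrix.

Two logarithmic gaps remain. For partial transversal polytopes, the exponents in Theorems 3 and 4 differ by a factor of order $\log\alpha$. For sketches of unrestricted form, the best factor lies between $n^{1/3}/\log n$ and $n^{1/3}$, up to constants.

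## References

[1] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Ann. of Math.*, 194:795–815, 2021.

[2] A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, and T. Roughgarden. Sketching valuation functions. In *Proc. SODA*, pages 1025–1035, 2012.

[3] M.-F. Balcan and N.J.A. Harvey. Submodular functions: Learnability, structure, and optimization. *SIAM J. Comput.*, 47(3):703–754, 2018.

[4] B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *Proc. FOCS*, pages 472–481, 2011.

[5] A. Barvinok. Thrifty approximations of convex bodies by polytopes. *Int. Math. Res. Not.*, 2014(16):4341–4356, 2014.

[6] M.X. Goemans, N.J.A. Harvey, S. Iwata, and V. Mirrokni. Approximating submodular functions everywhere. In *Proc. SODA*, pages 535–544, 2009.

[7] N.J.A. Harvey, R.E. Ladner, L. Lovász, and T. Tamir. Semi-matchings for bipartite graphs and load balancing. *J. Algorithms*, 59(1):53–78, 2006.

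[8] G. Lach and M.E. Lübbecke. Optimal university course timetables and the partial transversal polytope. Preprint, Technische Universität Berlin, 2007.

[9] G. Lach and M.E. Lübbecke. Curriculum based course timetabling: New solutions to Udine benchmark instances. *Ann. Oper. Res.*, 194:255–272, 2012.

[10] G.L. Nemhauser, L.A. Wolsey, and M.L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Programming*, 14:265–294, 1978.

[11] T. Rothvoß. Some 0/1 polytopes need exponential size extended formulations. *Math. Programming*, 142:255–268, 2013.

[12] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency.* Springer, Berlin, 2003.

[13] M. Sørensen and F.H.W. Dahms. A two-stage decomposition of high school timetabling applied to cases in Denmark. *Comput. Oper. Res.*, 43:36–49, 2014.

## A Auxiliary Results

We use two standard probability bounds. If $W$ is a sum of independent 0/1 variables with mean at most $\mu$, and $\theta>0$, the Chernoff bound gives

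$$\Pr(W\ge\theta)\le(e\mu/\theta)^\theta. \tag{8}$$

For $W\ge0$ with $0<\mathbb EW^2<\infty$, the Paley–Zygmund inequality gives

$$\Pr(W\ge\mathbb EW/2)\ge\frac{(\mathbb EW)^2}{4\,\mathbb EW^2}. \tag{9}$$

**Lemma 12** *Let $\langle c,x\rangle\le b$ be valid for a polymatroid $P_f$, for instance a matroid polytope. There is a family of at most $n$ sets such that every $x\ge0$ with $\langle c,x\rangle>b$ satisfies $x(F)>f(F)$ for some set $F$ of the family.*

**Proof:** Take the nonempty level sets $F_\theta=\{e:c_e>\theta\}$ with $\theta\ge0$. If $x\ge0$ satisfies their inequalities, then

$$\langle c,x\rangle\le\int_0^\infty x(F_\theta)\,d\theta\le\int_0^\infty f(F_\theta)\,d\theta=\max_{z\in P_f}\langle c,z\rangle\le b.$$

The equality expresses the optimality of the greedy algorithm [12]. □

The following construction is due to Balcan and Harvey [3]. We include a proof because we also need a bound on the size of sets of small rank.

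**Lemma 13** *Let $a\ge k\ge2$ be integers, let $\tau$ be a positive even integer, and put $d=k\tau/2$. Let $A_1,\dots,A_M\subseteq V$ have size $a$, and suppose that*

$$b(J):=(k-a)|J|+|A(J)|\ge k|J|/2\qquad\text{whenever }|J|\le2\tau.$$

*Then there is a loopless matroid on $V$ whose rank function $f_0$ satisfies $f_0(A_i)\le k$ for all $i$, and $|Z|\le3(a/k)f_0(Z)$ whenever $f_0(Z)<d$.*

**Proof:** Call $I$ independent if $|I|\le d$ and $|I\cap A(J)|\le b(J)$ whenever $|J|\le2\tau$. Singletons are independent, and so are subsets of independent sets.

Fix an independent set $I$. The slack

$$b(J)-|I\cap A(J)|=(k-a)|J|+|A(J)\setminus I|$$

is submodular in $J$. Call $J$ *tight* if $|J|\le2\tau$ and its slack is zero. A tight set satisfies $|J|\le2|I|/k\le\tau$. The union and intersection of two tight sets thus have at most $2\tau$ members, and hence nonnegative slack. By submodularity, both are tight. So there is a largest tight set $J_I$. If $|I|<d$, every element outside $I$ that cannot be added to $I$ lies in $A(J_I)$.

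Let $I'$ be independent with $|I'|>|I|$. If no element of $I'\setminus I$ could be added to $I$, then

$$|I'|\le b(J_I)+|I\setminus A(J_I)|=|I|,$$

a contradiction. So we have defined a matroid, and $f_0(A_i)\le b(\{i\})=k$.

Finally, let $I$ be a basis of $Z$ with $|I|<d$. Then $Z\subseteq I\cup A(J_I)$, so $|Z|\le|I|+2a|I|/k\le3(a/k)|I|$. □
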